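\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Supermodular generation of complementary choice functions on infinite sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilov proved that every complementary choice function on a finite set or a finite lattice is generated by a supermodular function. We give a necessary and sufficient condition for such generation on an arbitrary set or complete lattice. For a continuous choice function the condition amounts to being a countable union of complementary choice functions of finite height. On a countable set, and without continuity, generation by $k$-monotone functions gives a strict hierarchy. Finally, we determine the products of complete chains, and the Borel pre-topologies on countable sets, on which every complementary choice function has a supermodular generator.
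\end{abstract}

A choice function is complementary if it is monotone and consistent. Rostek and Yoder \cite{RY} brought such functions into matching theory and obtained them by maximizing supermodular utilities. Danilov \cite[Theorems 3 and 4]{D} proved the converse for finite sets and finite lattices: every complementary choice function arises in this way. His other two descriptions of complementary choice, by pre-topologies and by direct images, hold on arbitrary sets. The supermodular description does not. It can fail for countably many indivisible goods, and for two divisible ones. The purpose of this paper is to say exactly when it holds.

The closest earlier results also assume finiteness. Kreps \cite{Kr}, and Chambers and Echenique \cite{CE}, obtained submodular or supermodular representations of monotone preferences from ordinal conditions. Chateauneuf, Vergopoulos and Zhang \cite{CVZ} showed that for such preferences on finite lattices the higher-order versions of supermodularity impose nothing more. In dual form, every finite lattice is the lattice of flats of a polymatroid; see Gustafson \cite{G}, who traces this to Dilworth. For infinite structures our model is the problem of Horn and Tarski \cite{HT} on strictly positive measures on Boolean algebras, and Kelley's criterion for it \cite{K}.

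Theorem 1 gives a criterion of Kelley's type for all complementary choice functions. Theorem 2 gives a structural answer for those that are continuous in Danilov's sense, that is, have enough minimal neighborhoods. Such a function has a supermodular generator if and only if it is a countable union of complementary functions of finite height. Theorem 3 shows that this is false without continuity, and that each order of monotonicity then restricts choice more than the preceding one. The last section deals with lattices, in particular with divisible goods.

\section{Definitions and examples}

We use the terminology of \cite{D}. A \emph{choice function} (CF) on a set $X$ is a map $f:2^X\to 2^X$ with $f(A)\subseteq A$. It is \emph{complementary} if it is monotone and \emph{consistent}; the latter means that $f(A)\subseteq B\subseteq A$ implies $f(B)=f(A)$. For a monotone CF, consistency is equivalent to idempotence. Throughout, ``countable'' includes ``finite''.

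Let $f$ be complementary. A set $U$ is \emph{open} if $f(U)=U$. The family $St(f)$ of open sets is a \emph{pre-topology}, i.e.\ it is closed under all unions. It is a complete lattice with
$$
U\vee V=U\cup V,\qquad U\wedge V=f(U\cap V),\qquad \mathbf 0=\emptyset,\qquad \mathbf 1=f(X).
$$
Every family $\mathcal B\subseteq 2^X$ defines a complementary CF
$$
f_{\mathcal B}(A)=\bigcup\{B\in\mathcal B:\ B\subseteq A\},
$$
and $\mathcal B$ is a \emph{base} of $f$ if $f=f_{\mathcal B}$. Unions of CFs are taken pointwise.\medskip

\textbf{Definition.} A function $u:2^X\to\mathbb R$ \emph{generates} $f$, or is a \emph{generator} of $f$, if for every $A$ the set $f(A)$ maximizes $u$ on $2^A$ and is contained in every other maximizer.\medskip

For a real function $v$ on a lattice put $\nabla_a v(x)=v(x)-v(x\wedge a)$. The operators $\nabla_a$ commute and are idempotent. Following Choquet \cite{Ch}, call $v$ \emph{$k$-monotone} if $\nabla_{a_1}\cdots\nabla_{a_k}v\ge0$ for all $a_1,\dots,a_k$, and \emph{totally monotone} if this holds for all $k\ge1$. A $k$-monotone function is $l$-monotone for $1\le l\le k$. A function is 2-monotone exactly when it is monotone and \emph{supermodular}:
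$$
v(x)+v(y)\le v(x\wedge y)+v(x\vee y).
$$

The first lemma moves our problem to the lattice $St(f)$. For its finite submodular counterpart see \cite[Proposition 2.4]{G}.\medskip

\textbf{Lemma 1.} \emph{Let $f$ be a complementary CF.}

a) \emph{The monotone generators of $f$ are the functions $v\circ f$ with $v$ strictly increasing on $St(f)$. The function $v\circ f$ is $k$-monotone if and only if $v$ is.}

b) \emph{If $u$ is a supermodular generator of $f$, then its restriction to $St(f)$ is strictly increasing and 2-monotone. Hence $u\circ f$ is a 2-monotone generator.}\medskip

Proof. An open set $V$ is the only maximizer of a generator on $2^V$. So every generator $u$ is strictly increasing on $St(f)$. If $u$ is monotone, then $u=u\circ f$. Conversely, let $v$ be strictly increasing and $B\subseteq A$. Then $v(f(B))\le v(f(A))$, with equality exactly when $f(A)\subseteq B$. Thus $v\circ f$ generates $f$.

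Since $f(A\cap B)\subseteq f(A)\cap f(B)\subseteq A\cap B$, consistency gives $f(A\cap B)=f(A)\wedge f(B)$. Therefore $\nabla_B(v\circ f)=(\nabla_{f(B)}v)\circ f$, which completes a). Part b) follows from $u(U\cap V)\le u(f(U\cap V))=u(U\wedge V)$. $\Box$\medskip

\textbf{Lemma 2.} \emph{Let $f=\bigcup_{n\ge1}g_n$. If every $g_n$ has a $k$-monotone (resp., totally monotone) generator, then so does $f$. In particular, a complementary CF with a countable base has a totally monotone generator.}\medskip

Proof. Monotone functions on $2^X$ are bounded, so we may take generators $u_n$ of $g_n$ with values in $[0,1]$. Put $u=\sum2^{-n}u_n$. For $B\subseteq A$ we have $u(B)\le u(A)$. Equality holds exactly when $g_n(A)\subseteq B$ for all $n$, that is, when $f(A)\subseteq B$.

The CF $f_{\{K\}}$ is generated by the indicator $e_K$ of the condition $K\subseteq A$. This indicator is totally monotone, because $\nabla_Be_K$ is either $e_K$ or $0$. $\Box$\medskip

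The last assertion is Danilov's construction with summable weights. A second source of generators does not count open sets at all. Define the \emph{height} of a complementary CF as the supremum of the lengths $h$ of chains $U_0\subsetneq\dots\subsetneq U_h$ of open sets. The use of an exponential in the next lemma is a known device, see \cite[Lemma 2.5]{G} and \cite{CE}.\medskip

\textbf{Lemma 3.} \emph{A complementary CF of finite height has a $k$-monotone generator for each finite $k$.}\medskip

Proof. Let $r(U)$ be the greatest length of a chain of open sets ending in $U$. The function $v(U)=2^{kr(U)}$ is strictly increasing. Consider $\nabla_{V_1}\cdots\nabla_{V_k}v(U)$. It is zero if some $V_i$ contains $U$. Otherwise it is the sum of $v(U)$ and $2^k-1$ other terms, each of absolute value at most $2^{-k}v(U)$. Now apply Lemma 1. $\Box$\medskip

We shall test our results on three complementary CFs. In each of them $f(A)=A$ if $A$ satisfies the stated condition, and $f(A)=\emptyset$ otherwise.\medskip

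\textbf{Example 1.} $X$ is the union of disjoint pairs $\{a_i,b_i\}$, $i=1,2,\dots$, and the condition is that $A$ meets every pair. One may think of a project that needs countably many inputs, each available from two suppliers.\medskip

\textbf{Example 2.} $X$ is uncountable, and the condition is $|X\setminus A|\le1$.\medskip

\textbf{Example 3.} $X$ is countably infinite, and the condition is that $A$ is infinite. This is the CF $f_\infty$ of \cite{D}.

\section{A criterion for supermodular generation}

Let $F$ be a lattice with least element $\mathbf 0$ and greatest element $\mathbf 1$. A \emph{list} is a finite multiset of elements of $F$, written as $[x_1]+\dots+[x_n]$. A \emph{move} replaces a sublist $\sigma$ by a list $\tau$ according to one of the rules
$$
[x]+[y]\ \mapsto\ [x\wedge y]+[x\vee y],\qquad\qquad [x]\ \mapsto\ [y]\quad(x\le y).
$$
Write $\alpha\to\beta$ if finitely many moves turn $\alpha$ into $\beta$. Extend functions on $F$ additively to lists. Then $v$ is 2-monotone if and only if no move decreases $v$.\medskip

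\textbf{Definition.} Let $P$ be a nonempty set of pairs $(a,b)$ with $a<b$ in $F$. Its \emph{exchange number} $e(P)$ is the infimum of the ratios $m/n$, with $m\ge0$ and $n\ge1$, for which
\begin{equation}\label{ex}
[b_1]+\dots+[b_n]+m[\mathbf 0]\ \to\ [a_1]+\dots+[a_n]+m[\mathbf 1]
\end{equation}
holds with some pairs $(a_i,b_i)\in P$, not necessarily distinct.\medskip

One can always take $m=n$, so $0\le e(P)\le1$. Suppose that $F$ is an algebra of sets and all pairs have the form $(\emptyset,b)$. Then (\ref{ex}) says that no point lies in more than $m$ of the $b_i$, and $e(P)$ is Kelley's intersection number \cite{K}. In a general lattice the moves take the place of counting points.\medskip

\textbf{Proposition 1.} \emph{We have}
$$
e(P)=\max_v\ \inf_{(a,b)\in P}\,\bigl(v(b)-v(a)\bigr),
$$
\emph{where $v$ ranges over the 2-monotone functions $F\to[0,1]$.}\medskip

Proof. For such a $v$, relation (\ref{ex}) gives $\sum_i(v(b_i)-v(a_i))\le m$. So the infimum is at most $e(P)$.

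For the converse we need a point $v\in[0,1]^F$ that satisfies $v(\tau)-v(\sigma)\ge0$ for all moves, and $v(b)-v(a)\ge t$ for all $(a,b)\in P$ and all rational $t<e(P)$. Suppose there is none. By compactness, finitely many of these inequalities have no common solution in $[0,1]^F$. We may assume that they use the same $t$. Add the move inequalities $v(\mathbf 0)\le v(x)\le v(\mathbf 1)$ for all elements $x$ involved, and also $v(\mathbf 0)-v(\mathbf 1)\ge-1$. The resulting finite system has no real solution, since subtracting $v(\mathbf 0)$ from a solution would put its values in $[0,1]$.

The coefficients are rational, so Farkas' lemma applies with nonnegative integer multipliers. It gives moves $\sigma_j\mapsto\tau_j$, pairs $(a_i,b_i)\in P$ (both with repetitions) and an integer $m\ge0$ such that
$$
\sum_j(\tau_j-\sigma_j)+\sum_{i=1}^n([b_i]-[a_i])+m([\mathbf 0]-[\mathbf 1])=0,\qquad nt-m>0.
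$$
The first equality is one of formal sums, and the second relation forces $n\ge1$. Let $\alpha$ and $\beta$ be the left and right lists in (\ref{ex}), and let $\gamma=\sum_j\sigma_j$. Then
$$
\alpha+\gamma\ \to\ \alpha+\sum_j\tau_j=\beta+\gamma.
$$
The auxiliary list $\gamma$ is returned unchanged and can be used again. Hence $N\alpha+\gamma\to N\beta+\gamma$ for every $N\ge1$. If $\gamma$ has $c$ members, we obtain
$$
N\alpha+c[\mathbf 0]\ \to\ N\alpha+\gamma\ \to\ N\beta+\gamma\ \to\ N\beta+c[\mathbf 1].
$$
So $e(P)\le(Nm+c)/(Nn)$ for all $N$. This gives $e(P)\le m/n<t$, a contradiction. $\Box$\medskip

\textbf{Theorem 1.} \emph{A complementary CF $f$ on an arbitrary set has a supermodular generator if and only if the set of pairs $(U,V)$ of open sets with $U\subsetneq V$ is a countable union of sets having positive exchange number in $St(f)$.}\medskip

Proof. Suppose a supermodular generator exists. By Lemma 1 there is a strictly increasing 2-monotone $v:St(f)\to[0,1]$. Let $P_n$ consist of the pairs with $v(V)-v(U)\ge1/n$. These sets cover all pairs, and $e(P_n)\ge1/n$ whenever $P_n$ is nonempty.

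Conversely, let sets $P_n$ with $e(P_n)>0$ cover all pairs. Let $v_n$ attain the maximum in Proposition 1 for $P_n$. Then $\sum2^{-n}v_n$ is 2-monotone and strictly increasing, and Lemma 1 applies. $\Box$\medskip

For instance, the CF of Example 3 has no supermodular generator. Take an uncountable family of infinite sets with pairwise finite intersections. In any countable cover, some $P$ contains the pairs $(\emptyset,B_i)$ for infinitely many members $B_i$ of this family. Since $(B_1\cup\dots\cup B_{i-1})\wedge B_i=\emptyset$, relation (\ref{ex}) holds with $m=1$ and every $n$. Thus $e(P)=0$.

\section{Continuous CFs}

As in \cite{D}, a set $N$ is a \emph{neighborhood} of $x$ if $x\in f(N)$. A complementary CF is \emph{continuous} if every neighborhood of every point contains a minimal neighborhood of that point. For such CFs the criterion can be replaced by a description of their structure.

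For an open set $S$, let $S_*$ be the union of its proper open subsets. Call $S$ \emph{irreducible} if $S_*\ne S$, and let $J(f)$ be the family of irreducible open sets. A set $S$ is a minimal neighborhood of $x$ exactly when it is open and $x\in S\setminus S_*$. So $J(f)$ is the family of all minimal neighborhoods. Every base contains $J(f)$. If $f$ is continuous, then $J(f)$ is itself a base, and this is the only consequence of continuity that we need.

The \emph{height of a family} $\mathcal B$ is the supremum of the lengths of sequences $B_1,\dots,B_h\in\mathcal B$ with
$$
B_i\not\subseteq B_1\cup\dots\cup B_{i-1}\qquad(i=1,\dots,h).
$$
It equals the height of $f_{\mathcal B}$. Indeed, the partial unions of such a sequence form a chain of length $h$. Conversely, given a chain $U_0\subsetneq\dots\subsetneq U_h$, one can choose $B_i\in\mathcal B$ contained in $U_i$ but not in $U_{i-1}$.\medskip

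\textbf{Theorem 2.} \emph{Let $f$ be a complementary CF on an arbitrary set $X$. Suppose that $f$ is continuous or, more generally, that $J(f)$ is a base of $f$.}

a) \emph{The following assertions are equivalent:}

\quad 1) \emph{$f$ has a supermodular generator;}

\quad 2) \emph{$J(f)$ is a countable union of families of finite height;}

\quad 3) \emph{$f$ is a countable union of complementary CFs of finite height;}

\quad 4) \emph{$f$ has a $k$-monotone generator for each finite $k$.}

b) \emph{$f$ has a totally monotone generator if and only if $J(f)$ is countable.}

c) \emph{If $X$ is countable, then $f$ has a supermodular generator if and only if $J(f)$ is countable.}\medskip

Proof. a) Assume 1), and take a strictly increasing 2-monotone function $v:St(f)\to[0,1]$. The family $J(f)$ is the union of the families
$$
J_n=\{S\in J(f):\ v(S)-v(S_*)\ge1/n\}.
$$
Let $S\in J_n$, and let $W$ be an open set not containing $S$. Then $S\wedge W\subseteq S_*$, whence
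$$
v(W\cup S)-v(W)\ \ge\ v(S)-v(S\wedge W)\ \ge\ 1/n.
$$
So $J_n$ has height at most $n$, and 2) holds. If $J(f)=\bigcup_n\mathcal B_n$, then $f=\bigcup_nf_{\mathcal B_n}$, because $J(f)$ is a base. Thus 2) implies 3). Lemmas 2 and 3 show that 3) implies 4), and 4) clearly implies 1).

b) Sufficiency is Lemma 2. For necessity, we may take the function $v$ above to be totally monotone. Let $S_1,\dots,S_m$ be distinct irreducible sets. Choose a finite $\wedge$-closed family $G\subseteq St(f)$ containing $\mathbf 0$, $\mathbf 1$ and all $S_i$ and $(S_i)_*$. By M\"obius inversion there is a function $\mu$ on $G$ with
$$
v(U)=\sum_{V\in G,\ V\subseteq U}\mu(V)\qquad(U\in G).
$$
If $U\ne\mathbf 0$ and $V_1,\dots,V_k$ are all the members of $G$ strictly below $U$, then $\mu(U)=\nabla_{V_1}\cdots\nabla_{V_k}v(U)\ge0$. Irreducibility gives $\mu(S_i)=v(S_i)-v((S_i)_*)$. Consequently
$$
\sum_{i=1}^m\bigl(v(S_i)-v((S_i)_*)\bigr)\le v(\mathbf 1)-v(\mathbf 0)\le1.
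$$
Hence $|J_n|\le n$, and $J(f)$ is countable.

c) By a) and b), it suffices to show that a complementary CF $g$ of finite height on a countable set has countably many open sets. Let $U$ be open for $g$. Among the finite sets $C\subseteq X\setminus U$ choose one for which $g(X\setminus C)$ is minimal; finite height makes this possible. We have $U\subseteq g(X\setminus C)$. If a point of $g(X\setminus C)$ lay outside $U$, adding it to $C$ would contradict minimality. So every open set has the form $g(X\setminus C)$ with $C$ finite. $\Box$\medskip

On a finite set all these conditions hold automatically, and we recover \cite[Theorem 3]{D}.

The CF of Example 1 is continuous. Its minimal neighborhoods are the sets containing exactly one point of each pair. There are uncountably many of them, so it has no supermodular generator.

The CF of Example 2 is continuous and has height 2. Its minimal neighborhoods are the sets $X\setminus\{x\}$. It therefore has a supermodular generator but no totally monotone one. In particular, no nonnegative combination of the functions $e_K$ generates it.\medskip

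\textbf{Remark.} The obstruction in Example 1 is not detected by the ordinal form of supermodularity. By Lemma 1, every complementary CF on $X=\{1,2,\dots\}$ is generated by the monotone function $u(A)=\sum_{x\in f(A)}2^{-x}$. If $u(A\cup B)=u(B)$, then $f(A)\subseteq f(A\cup B)\subseteq B$, and so $u(A\cap B)=u(A)$. Thus the weak order defined by $u$ is supermodular in the sense of \cite{D}.

\section{Higher orders of monotonicity}

For continuous CFs on a countable set, Theorem 2 makes supermodular and totally monotone generation equivalent. We now show that without continuity no two orders of monotonicity are equivalent. The construction uses finite blocks in which a higher order forces a much larger loss from the removal of one item.

Fix $m\ge2$ and $d\ge1$. Consider the rooted tree in which every inner vertex has $m$ children and every leaf has depth $d$. Let $Z$ be its set of leaves, and $Z_w$ the set of leaves of the subtree with root $w$. Given $A\subseteq Z$, call a leaf \emph{active} if it belongs to $A$. Call an inner vertex \emph{active} if at most one of its children is inactive. Call a vertex \emph{connected} if its whole path to the root, endpoints included, is active. Let $g(A)$ be the set of connected leaves.

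The CF $g$ is monotone, and $g(A)\ne\emptyset$ exactly when the root is active. By induction from the leaves, a vertex connected for $A$ is active for $g(A)$. So $g$ is idempotent, and hence complementary.\medskip

\textbf{Lemma 4.} \emph{For every $k\ge2$, the CF $g$ has a $k$-monotone generator $p$ with $p(\emptyset)=0$, $p(Z)=1$, and}
$$
p(Z\setminus\{x\})=1-(1-1/k)^d\qquad\textit{for all }x\in Z.
$$

Proof. Let $\pi(t_1,\dots,t_m)$ be the multilinear polynomial whose value at a vertex of $[0,1]^m$ is $1$ if the vertex has no zero coordinate, $1/k$ if it has one, and $0$ if it has more. Let $I$ be a set of indices with $1\le|I|\le k$. At a vertex of the cube, the mixed derivative $\partial_I\pi$ equals $1-|I|/k$, $1/k$ or $0$, according as the number of zero coordinates outside $I$ is $0$, $1$ or larger. By multilinear interpolation, the following hold on the whole cube: $0\le\pi\le1$; $\partial_I\pi\ge0$; $\pi(t)>0$ exactly when at most one $t_i$ is zero; and at such points $\partial_i\pi(t)>0$ for all $i$.

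For a leaf $w$, let $p_w(A)$ be the indicator of $w\in A$. For a vertex $w$ with children $w_1,\dots,w_m$, put $p_w=\pi(p_{w_1},\dots,p_{w_m})$. Let $p$ be the function at the root. Then $p_w(A)>0$ exactly when $w$ is active. The stated values of $p$ follow from $\pi(0,\dots,0)=0$ and the identity $1-\pi(t,1,\dots,1)=(1-1/k)(1-t)$.

Write $\Delta_S=\prod_{x\in S}\nabla_{Z\setminus\{x\}}$. If $Z\setminus B=\{x_1,\dots,x_r\}$, then
$$
\nabla_Bp(A)=\sum_{i=1}^r(\Delta_{\{x_i\}}p)(A\setminus\{x_1,\dots,x_{i-1}\}).
$$
Iterating this identity, we see that $p$ is $k$-monotone as soon as $\Delta_Sp\ge0$ for $1\le|S|\le k$. We check this for every $p_w$ by induction; for leaves it is clear. If $S\not\subseteq Z_w$, then $\Delta_Sp_w=0$. Otherwise let $I=\{i:\ S\cap Z_{w_i}\ne\emptyset\}$. The sets $Z_{w_i}$ are disjoint and $\pi$ is multilinear, so
\begin{equation}\label{chain}
\Delta_Sp_w=(\partial_I\pi)(p_{w_1},\dots,p_{w_m})\prod_{i\in I}\Delta_{S\cap Z_{w_i}}p_{w_i}\ \ge\ 0.
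\end{equation}

It remains to see that $p$ generates $g$. Fix $A$. Each child of a connected vertex is either connected, or inactive for both $A$ and $g(A)$. By induction, $p_w(g(A))=p_w(A)$ for all connected $w$. Hence $p(g(A))=p(A)$; if the root is inactive, both sides are zero. If $x\in g(A)$, we apply (\ref{chain}) with $S=\{x\}$ along the path from $x$ to the root and get $p(A\setminus\{x\})<p(A)$. Since $p$ is monotone, $g(A)$ is its least maximizer on $2^A$. $\Box$\medskip

\textbf{Lemma 5.} \emph{Let $v$ be an $m$-monotone function on $2^Z$ with $v=v\circ g$ and $v(\emptyset)=0$. Then there is a leaf $x$ such that}
$$
v(Z\setminus\{x\})\le\bigl(1-(1-1/m)^d\bigr)\,v(Z).
$$

Proof. Put $r(w)=v(Z)-v(Z\setminus Z_w)$. Let $w$ have children $w_1,\dots,w_m$. Removing two or more of the sets $Z_{w_i}$ from $Z$ makes $w$ inactive. By consistency, the resulting set has the same choice as $Z\setminus Z_w$, and so the same value of $v$. Since $\sum_{s\ge2}(-1)^s\binom ms=m-1$, we find
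$$
0\le\nabla_{Z\setminus Z_{w_1}}\cdots\nabla_{Z\setminus Z_{w_m}}v(Z)=\sum_{i=1}^m r(w_i)-(m-1)\,r(w).
$$
So $r(w_i)\ge(1-1/m)\,r(w)$ for some $i$. Start at the root, where $r=v(Z)$, and descend $d$ times. $\Box$\medskip

\textbf{Theorem 3.} \emph{Let $X$ be countably infinite.}

a) \emph{For every $k\ge2$ there is a complementary CF on $X$ that has a $k$-monotone generator and no $(k+1)$-monotone generator.}

b) \emph{There is a complementary CF on $X$ that has a $k$-monotone generator for every finite $k$ and no totally monotone generator.}\medskip

Proof. Let $K$ be a nonempty set of integers $\ge2$, and let integers $m_j\ge2$, $d_j\ge1$ ($j=1,2,\dots$) satisfy
\begin{equation}\label{series}
\sum_j(1-1/k)^{d_j}<\infty\quad(k\in K),\qquad\quad\sum_j(1-1/m_j)^{d_j}=\infty.
\end{equation}
We construct a CF that has a $k$-monotone generator for each $k\in K$, but no generator that is $m_j$-monotone for all $j$.

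Let $Z_j$ and $g_j$ be the set of leaves and the CF of the tree with parameters $m_j,d_j$. Let $p_{j,k}$ be the $k$-monotone generator from Lemma 4. Identify $X$ with the disjoint union of the $Z_j$, and write $A_j=A\cap Z_j$. Put
$$
\mathcal G=\Bigl\{A\subseteq X:\ \sum_j\bigl(1-p_{j,k}(A_j)\bigr)<\infty\ \text{ for all }k\in K\Bigr\}.
$$
This family is a filter. Indeed, it contains $X$ and is closed upwards, and each $p=p_{j,k}$ satisfies $1-p(B\cap C)\le(1-p(B))+(1-p(C))$ by supermodularity.

Call $A$ \emph{admissible} if $A\in\mathcal G$ and $g_j(A_j)\ne\emptyset$ for all $j$. Define $f(A)=\bigcup_jg_j(A_j)$ for admissible $A$, and $f(A)=\emptyset$ otherwise. Admissibility passes to supersets and depends only on the sets $g_j(A_j)$. So $f$ is monotone and idempotent.

\emph{Existence of generators.} Fix $k\in K$. Let $q(A)=\prod_jp_{j,k}(A_j)$. Put $u(A)=q(A)$ for $A\in\mathcal G$, and $u(A)=0$ otherwise. The partial products of $q$ are $k$-monotone, by (\ref{chain}) with the product of the variables in place of $\pi$. Hence so is their pointwise limit $q$. The expression $\nabla_{B_1}\cdots\nabla_{B_k}u(A)$ vanishes if $A\notin\mathcal G$. If $A\in\mathcal G$, then by the filter property it equals
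$$
\Bigl(\prod_{i:\ B_i\in\mathcal G}\nabla_{B_i}\Bigr)q(A)\ \ge\ 0.
$$
So $u$ is $k$-monotone. Further, $u(A)>0$ exactly when $A$ is admissible. For such $A$, Lemma 4 gives $u(f(A))=u(A)$, and $u(A\setminus\{x\})<u(A)$ for all $x\in f(A)$. For any other $A$, the function $u$ vanishes on $2^A$. Thus $u$ generates $f$.

\emph{Non-existence.} Suppose that a generator $u$ of $f$ is $m_j$-monotone for all $j$. Then $u=u\circ f$, and we may assume $u(\emptyset)=0$. We choose points $x_j\in Z_j$ in turn, writing $A^j=X\setminus\{x_1,\dots,x_j\}$. Given $A^{j-1}$, the function
$$
B\ \mapsto\ u\bigl((A^{j-1}\setminus Z_j)\cup B\bigr),\qquad B\subseteq Z_j,
$$
satisfies the hypotheses of Lemma 5. So we can choose $x_j$ with
$$
u(A^j)\le\bigl(1-(1-1/m_j)^{d_j}\bigr)\,u(A^{j-1}).
$$
Let $A=\bigcap_jA^j$. The divergence in (\ref{series}) gives $u(A)=0$. But $p_{j,k}(A_j)=1-(1-1/k)^{d_j}>0$, so the convergence in (\ref{series}) shows that $A$ is admissible. Then $f(A)\ne\emptyset$, and hence $u(A)>0$, a contradiction.

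\emph{Choice of parameters.} For a), take $K=\{k\}$ and $m_j=k+1$. Put $\rho=k/(k+1)$, and let $d_j$ be the least integer with $\rho^{d_j}\le1/(j+1)$. Then $\rho^{d_j}\ge\rho/(j+1)$, while $1-1/k=\rho^s$ for some $s>1$. So (\ref{series}) holds. For b), take $K=\{2,3,\dots\}$, $m_j=j+1$ and $d_j=j$. The first series in (\ref{series}) are geometric, and the terms of the second exceed $1/3$. $\Box$\medskip

By Lemmas 2 and 3, the CFs in a) are not countable unions of complementary CFs of finite height, although they have supermodular generators. So the hypothesis on $J(f)$ cannot be dropped from the equivalence of 1), 3) and 4) in Theorem 2.

\section{The case of lattices}

Let $L$ be a complete lattice. A complementary CF on $L$ is a monotone idempotent map $f:L\to L$ with $f(x)\le x$. Such maps correspond to the subsets $Fix(f)$ of $L$ that are closed under all joins \cite[Proposition 7]{D}. A function $u$ generates $f$ if $f(x)$ is the least maximizer of $u$ on $\{y:y\le x\}$ for every $x$. A base of $f$ is a set of fixed elements whose joins give all of $Fix(f)$.

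The proofs of Lemmas 1--3, Theorem 1 and parts a), b) of Theorem 2 use only the lattice operations. These results therefore hold on every complete lattice, with $Fix(f)$ in place of $St(f)$. In Theorem 2 the hypothesis is that the irreducible fixed elements form a base.

For finitely many divisible goods there is a simple answer that needs no continuity assumption. We shall use an elementary fact.\medskip

$(*)$ \emph{Every set $R\subseteq\mathbb R$ has a countable subset that meets $(r-\varepsilon,r]$ for all $r\in R$ and $\varepsilon>0$.}\medskip

To obtain it, take for each rational $q$ with $R\cap(q,\infty)\ne\emptyset$ the least element of this set or, if there is none, a sequence in it decreasing to its infimum.\medskip

\textbf{Theorem 4.} \emph{Let $L=C_1\times\dots\times C_n$ be a product of finitely many complete chains. A complementary CF $f$ on $L$ has a supermodular generator if and only if it has a countable base. In that case it has a totally monotone generator.}\medskip

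Proof. By Lemma 2, only necessity needs proof. By Lemma 1 we may take a 2-monotone generator $u$. Let $h_i(t)$ be its value at the point whose $i$th coordinate is $t$ and whose other coordinates are greatest possible. Lowering the coordinates one at a time and using supermodularity, we get
\begin{equation}\label{lip}
0\le u(x)-u(y)\le\sum_{i=1}^n\bigl(h_i(x_i)-h_i(y_i)\bigr)\qquad(y\le x).
\end{equation}
Choose a countable $D_i\subseteq C_i$ such that $h_i(D_i)$ is a subset of $h_i(C_i)$ as in $(*)$. Put $D=D_1\times\dots\times D_n$. We claim that $f(D)$ is a base.

Let $x\in Fix(f)$ and $\varepsilon>0$. Pick $d\in D$ with $h_i(x_i)-\varepsilon<h_i(d_i)\le h_i(x_i)$ for all $i$. Since $C_i$ is a chain and $h_i$ is monotone, $h_i(d_i\wedge x_i)=h_i(d_i)$. Two applications of (\ref{lip}) give
$$
u(d)=u(d\wedge x)\ge u(x)-n\varepsilon.
$$
The equality shows that $f(d)\le d\wedge x\le x$, and the inequality shows that $u(f(d))\ge u(x)-n\varepsilon$. Let $y$ be the join of the elements of $f(D)$ below $x$. Then $y\le x$ and $u(y)\ge u(x)$. As $x$ is fixed, $y=x$. $\Box$\medskip

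\textbf{Example 4.} On $[0,1]^2$ let $f(x)=x$ if $x_1+x_2\ge1$, and $f(x)=(0,0)$ otherwise. Every base contains the segment $x_1+x_2=1$, so $f$ has no supermodular generator. With the strict inequality $x_1+x_2>1$ instead, the CF is generated by the supermodular function $\max(x_1+x_2-1,0)$.\medskip

Finally, we ask on which lattices \emph{every} complementary CF has a supermodular generator, as it does on finite ones by \cite[Theorem 4]{D}. We answer this for two classes. One consists of the products of complete chains. The other consists of the pre-topologies on a countable set $X$ that are Borel subsets of $2^X$ in the product topology. Up to isomorphism, the second class contains all countable complete lattices, by means of the map $x\mapsto\{y:\ x\not\le y\}$.

We need a theorem of Harrington, Marker and Shelah \cite{HMS}: a Borel partial order with no perfect set of pairwise incomparable elements is a union of countably many Borel chains. Below, an antichain is a set of pairwise incomparable elements.\medskip

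\textbf{Theorem 5.} \emph{Let $L$ be a product of any number of complete chains, or a Borel pre-topology on a countable set. The following assertions are equivalent:}

1) \emph{every complementary CF on $L$ has a supermodular generator;}

2) \emph{every complementary CF on $L$ has a totally monotone generator;}

3) \emph{$L$ admits a strictly increasing real function and has no uncountable antichain.}\medskip

Proof. Suppose first that $L$ is a product with infinitely many factors having more than one element. Then $L$ contains a copy of $2^{\mathbb N}$ closed under all joins, and so such a copy of the pre-topology of Example 1. By Lemma 1, the CF with this set of fixed elements has no supermodular generator. The minimal neighborhoods of Example 1 give an uncountable antichain. So all three assertions fail. From now on we may assume that a product has finitely many factors.

Clearly 2) implies 1). Assume 1). A generator of the identity CF is strictly increasing. Suppose $\mathcal A$ is an uncountable antichain, and let $f$ be the CF with base $\mathcal A$. The members of $\mathcal A$ are minimal nonzero fixed elements. Hence they are irreducible and belong to every base. For a product this contradicts Theorem 4. For a pre-topology on a countable set $X$, joins are unions, so $Fix(f)=St(f_{\mathcal A})$, where $f_{\mathcal A}$ is the CF on $X$ with base $\mathcal A$. By Lemma 1, $f_{\mathcal A}$ has a supermodular generator, which contradicts Theorem 2c). Thus 3) holds.

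Assume 3), and let $w:L\to\mathbb R$ be strictly increasing. We first show that $L$ is a countable union of chains. In the Borel case this is the theorem of \cite{HMS}. For a product it suffices to show that at most one factor is uncountable. Every factor embeds in $\mathbb R$ by means of $w$. All but countably many points of a set of reals are its two-sided condensation points, and these points are densely ordered. So an uncountable factor $C$ admits an order embedding $\psi:\mathbb Q\to C$. By completeness of $C$, the formula $\varphi(t)=\sup\{\psi(q):q<t\}$ defines an order embedding of $\mathbb R$ into $C$. Two uncountable factors, with embeddings $\varphi_1$ and $\varphi_2$, would give the uncountable antichain $\{(\varphi_1(t),\varphi_2(-t)):t\in\mathbb R\}$, the other coordinates being held fixed.

Now write $L=\bigcup_jE_j$ with countably many chains $E_j$, and let $f$ be a complementary CF on $L$. Choose a countable $D_j\subseteq E_j\cap Fix(f)$ such that $w(D_j)$ is a subset of $w(E_j\cap Fix(f))$ as in $(*)$. Let $x\in E_j\cap Fix(f)$, and let $y$ be the join of the elements of $D_j$ below $x$. Since $E_j$ is a chain, every $d\in D_j$ with $w(d)\le w(x)$ lies below $x$. Hence $w(y)\ge w(x)$, and so $y=x$. Thus $\bigcup_jD_j$ is a countable base of $f$, and Lemma 2 gives 2). $\Box$\medskip

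In particular, every complementary CF on $[0,1]\times(\mathbb N\cup\{\infty\})^n$ has a supermodular generator. This covers one divisible good together with finitely many indivisible ones. By Example 4, the statement fails once there is a second divisible good.

\end{document}
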